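# Exact initialization radius of accelerated first-order methods under the Regularity Condition of phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— Loss functions in phase retrieval satisfy the Regularity Condition (RC) only in a ball around the true signal. Xiong, Chi, Hu and Zhang showed that momentum methods converge linearly if a Linear Matrix Inequality (LMI) is feasible and the initial estimate lies in a smaller ball, whose radius depends on the condition number of the LMI solution. We determine the largest valid radius, in every dimension $n\ge2$, for methods that satisfy this LMI and start with zero momentum. It is given by finitely many semidefinite programs. For Nesterov's method it always exceeds $3/5$ of the RC radius. For the Heavy-ball method with momentum $\beta$ it is at least $(1-\beta)/(1+\beta)$ of the RC radius. Both constants are optimal as uniform bounds. After a change of one coefficient in the first iteration, both methods converge from the entire RC ball. Nesterov's method also keeps converging linearly, without overshoot, when its momentum varies arbitrarily in $[0,\beta]$.**

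## I. Introduction

Phase retrieval asks for a signal $x\in\mathbb R^n\setminus\{0\}$, up to sign, given the magnitudes $|\langle a_i,x\rangle|$, $i=1,\dots,m$. A standard approach computes a spectral estimate $z_0$ and refines it by running a first-order method on a nonconvex loss $\ell$ [3], [4]. The refinement is analyzed through the following property of $\ell$ on the ball $\mathcal N_x(c)=\{z:\|z-x\|\le c\|x\|\}$.

**Definition 1:** The loss $\ell$ satisfies RC$(\mu,\lambda,c)$, where $\mu,\lambda,c>0$, if
$$\langle\nabla\ell(z),z-x\rangle\ge\frac\mu2\|\nabla\ell(z)\|^2+\frac\lambda2\|z-x\|^2\quad\text{for all }z\in\mathcal N_x(c).\tag{1}$$

For a nonsmooth loss, $\nabla\ell$ denotes any fixed generalized gradient. Inequality (1) forces $\mu\lambda\le1$, and we assume $\mu\lambda<1$ throughout. We study the iteration
$$\begin{aligned}z_{k+1}&=(1+\beta_1)z_k-\beta_1z_{k-1}-\alpha u_k,\\ y_k&=(1+\beta_2)z_k-\beta_2z_{k-1},\qquad u_k=\nabla\ell(y_k),\end{aligned}\tag{2}$$
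with $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and zero initial momentum, $z_{-1}=z_0$. The choice $(\beta_1,\beta_2)=(\beta,0)$ is the Heavy-ball method [5], and $(\beta,\beta)$ is Nesterov's method [6].

The Gradient method with $\alpha\le\mu$ converges from all of $\mathcal N_x(c)$. Momentum, however, can carry $y_k$ out of this ball, where nothing is known about $\ell$.

**Definition 2:** The *initialization radius* $r_*$ is the supremum of those $r\geq 0$ such that $z_k\to x$ for every loss satisfying RC$(\mu,\lambda,c)$ and every $z_0\in\mathcal N_x(rc)$.

Following the framework of [7], Xiong, Chi, Hu and Zhang [1, Theorem 1] proved linear convergence whenever the LMI (3) below has a solution $P$. Their theorem gives $r_*\ge1/\mathrm{cond}(P)$ for the Heavy-ball method and $r_*\ge1/(6\,\mathrm{cond}(P))$ for Nesterov's method. The journal version [2, Theorem 3] gives $r_*\ge1/\sqrt{10\,\mathrm{cond}(P)}$ and also allows $z_{-1}\ne z_0$. The recent extension to PID-damped methods [8, Lemma 5] has a radius of the same type, while [9] assumes the condition globally.

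Overshoot on quadratics was studied in [10], [11]. In particular, [11, Theorem 3] shows that optimally tuned Nesterov iterates started from rest do not overshoot on convex quadratics. For strongly convex functions with Hölder Hessian, [12] finds the order of the Heavy-ball attraction radius. These results do not cover the RC class.

This paper computes $r_*$ under the LMI hypothesis of [1]. Theorem 1 gives its exact value for $n\ge2$. Theorems 2 and 3 give closed-form bounds that do not involve $P$:

| Method | Lower bound in [1] | Lower bound in [2] | Optimal lower bound depending only on $\beta$ | Radius after changing one initial coefficient |
|---|---|---|---|---|
| Nesterov | $\frac1{6\,\mathrm{cond}(P)}$ | $\frac1{\sqrt{10\,\mathrm{cond}(P)}}$ | $\frac{1+2\beta}{1+2\beta+2\beta^2}>\frac35$ | $1$ |
| Heavy-ball | $\frac1{\mathrm{cond}(P)}$ | $\frac1{\sqrt{10\,\mathrm{cond}(P)}}$ | $\frac{1-\beta}{1+\beta}$ | $1$ |

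Theorem 2 also covers every momentum schedule with values in $[0,\beta]$, including adaptive restarts [13]. We do not enlarge the set of constant parameters certified by the LMI.

Several tools come from earlier work. Gram-matrix formulations of worst cases are due to the performance estimation literature [14], [15]. Interpolation by local perturbations of a quadratic was used for a related function class in [16]. The symmetrization in Lemma 3 is modeled on Willems' treatment of reciprocal systems [17]. The first step size $\alpha/(1+\beta)$ is familiar from Heavy-ball analyses on quadratics, such as [18].

## II. Convergence analysis

Let
$$A=\begin{bmatrix}1+\beta_1&-\beta_1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}-\alpha\\0\end{bmatrix},\quad C=\begin{bmatrix}1+\beta_2&-\beta_2\end{bmatrix},\quad E=\begin{bmatrix}I_2&0\end{bmatrix},$$
$$M=\begin{bmatrix}C&0\\0&1\end{bmatrix}^T\begin{bmatrix}-\lambda&1\\1&-\mu\end{bmatrix}\begin{bmatrix}C&0\\0&1\end{bmatrix}.$$
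We call the parameters *certified* if there are $P\succ0$ and $\rho\in(0,1)$ satisfying the LMI of [1],
$$\begin{bmatrix}A&B\end{bmatrix}^TP\begin{bmatrix}A&B\end{bmatrix}-\rho^2E^TPE+M\preceq0.\tag{3}$$

In all lemmas and proofs we translate and rescale so that the signal is the origin and the RC ball is the unit ball. Put $\sigma=\sqrt{1-\mu\lambda}$ and $L=(1+\sigma)/\mu$. Completing the square turns (1) at the point $y_k$ into
$$\|u_k-y_k/\mu\|\le(\sigma/\mu)\|y_k\|.\tag{4}$$
Equivalently, $u_k=H_ky_k$ for a matrix $H_k$ in $\mathcal H=\{H:\|H-I/\mu\|\le\sigma/\mu\}$. For every state $\phi_k=(z_k,z_{k-1})$ and every input satisfying (4), the LMI gives
$$\phi_{k+1}^T(P\otimes I)\phi_{k+1}\le\rho^2\phi_k^T(P\otimes I)\phi_k.\tag{5}$$

Call a sequence with $z_{-1}=z_0$ *admissible* if it obeys the linear equations in (2) with arbitrary inputs satisfying (4). A finite admissible sequence can always be continued by taking $u_k=y_k/\mu$. Define
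$$\Gamma_k=\sup\|y_k\|,\qquad\Gamma=\sup_{k\ge0}\Gamma_k\ge1,$$
where the first supremum is over admissible sequences with $\|z_0\|=1$, in all dimensions. The next lemma shows that two dimensions suffice.

**Lemma 1:** For every admissible sequence there is an admissible sequence in $\mathbb R^2$ with the same values of $\|z_k\|$, $\langle z_k,z_{k-1}\rangle$ and $\|y_k\|$ for all $k$.

*Proof:* After eliminating $u_k$, the square of (4) is a linear inequality in the Gram matrix of $z_{k+1},z_k,z_{k-1}$. Let $v_\pm$ be the components of $z_{k\pm1}$ orthogonal to $z_k$ (the whole vectors if $z_k=0$).

Once the norms and the consecutive inner products are fixed, the only remaining freedom is $\langle v_+,v_-\rangle$, which lies between $\pm\|v_+\|\|v_-\|$. An affine inequality that holds somewhere in this interval holds at an endpoint. Given planar copies of $z_{k-1}$ and $z_k$, either endpoint can be realized by placing $v_+$ parallel or antiparallel to $v_-$. This builds the planar sequence inductively. The preserved quantities determine $\|y_k\|$. ∎

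**Theorem 1:** Suppose the parameters are certified by $(P,\rho)$.

(a) If $\ell$ satisfies RC$(\mu,\lambda,c)$ and $z_0\in\mathcal N_x(c/\Gamma)$, then every $y_k$ lies in $\mathcal N_x(c)$ and, with $\phi_*=(x,x)$,
$$\|\phi_k-\phi_*\|\le\sqrt{\mathrm{cond}(P)}\,\rho^k\|\phi_0-\phi_*\|.$$

(b) Let $n\ge2$ and $r>1/\Gamma$. There are a $C^\infty$ loss satisfying RC$(\mu,\lambda,c)$, with unique global minimizer $x$, and a point $z_0\in\mathcal N_x(rc)$ from which the iterates converge to a local minimizer other than $x$. Hence $r_*=1/\Gamma$.

(c) We have $\Gamma=\max_{0\le k\le k_0}\Gamma_k$, where $k_0=\big\lceil\frac{\log(10\,\mathrm{cond}(P))}{2\log(1/\rho)}\big\rceil$. Moreover, $\Gamma_k^2$ is the value of the following semidefinite program in $3\times3$ matrices $Z_j$:
$$\begin{aligned}\max\ \ &CX_kC^T\\ \text{s.t.}\ \ &X_0=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad Z_j\succeq0,\quad\operatorname{tr}(MZ_j)\ge0,\\ &EZ_jE^T=X_j,\quad X_{j+1}=\begin{bmatrix}A&B\end{bmatrix}Z_j\begin{bmatrix}A&B\end{bmatrix}^T\quad(0\le j<k).\end{aligned}\tag{6}$$

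*Proof:* (a) If $y_0,\dots,y_{k-1}$ lie in the unit ball, the iterates up to $z_k$ are admissible, so $\|y_k\|\le\Gamma\|z_0\|\le1$. By induction, (4) and (5) hold at all times.

(b) By Lemma 1 there is an admissible sequence in a plane $\mathbb C\subset\mathbb R^n$ with $|z_0|=r$ and $|y_k|>1$ for some $k$. Write $u_j=h_jy_j$ with complex $h_j$ in the disk $|h-1/\mu|\le\sigma/\mu$. Each $y_j$ is a polynomial of degree exactly $j$ in $h_0,\dots,h_{j-1}$. After a small perturbation, we may therefore assume that the $h_j$ lie in the open disk and that $y_0,\dots,y_k$ are distinct and nonzero. Now redefine $k$ as the first index with $|y_k|>1$.

For $j<k$ put $w_j=u_j-y_j/\mu$. Choose disjoint closed balls $D_0,\dots,D_k\subset\mathbb R^n\setminus\{0\}$ centered at the points $y_j$. Take them so small that $D_k$ misses the unit ball and
$$\|w_j\|<(\sigma/\mu)\min_{z\in D_j}\|z\|\qquad(j<k).$$
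Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported in $D_j$ and equal to $1$ near $y_j$. Let $\ell_0$ be smooth, positive away from $0$, equal to $\|z\|^2/(2\mu)$ for $\|z\|\le1$, and constant for $\|z\|\ge2$. Set
$$\ell(z)=\ell_0(z)+\sum_{j=0}^k\eta\,\chi_j(z)\sin\frac{\langle w_j,z-y_j\rangle}{\eta}.$$
The $j$th summand has gradient $w_j$ at $y_j$, so the method follows the chosen sequence up to $y_k$.

The vector $w_k$ is still free. Choose it to make $v=z_{k+1}-z_k$ so long that the ray $z_k+[1,\infty)v$ misses all the $D_j$ and the closed ball of radius $2$. Then $\ell$ is locally constant along this ray. All later $z_j$ and $y_j$ lie on it, and $z_j\to z_k+v/(1-\beta_1)\ne0$.

Finally, the $j$th summand is bounded by $\eta$, and its gradient is bounded by $\|w_j\|+\eta\|\nabla\chi_j\|_\infty$. For small $\eta>0$, the loss therefore satisfies (4) on the unit ball and is positive away from $0$.

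(c) By (5) and $\|C\|^2\le5$, we have $\Gamma_k\le\sqrt{10\,\mathrm{cond}(P)}\,\rho^k\le1=\Gamma_0$ for $k\ge k_0$.

The Gram matrices $Z_j$ of $(z_j,z_{j-1},u_j)$ along an admissible sequence with $\|z_0\|=1$ are feasible in (6), with objective $\|y_k\|^2$. Conversely, realize each feasible $Z_j$ by three vectors in $\mathbb R^3$. Since $EZ_jE^T=X_j$, an orthogonal map sends the first two onto the already constructed $z_j,z_{j-1}$. The image of the third is an input satisfying (4). ∎

**Remark 1:** Like (3), the programs (6) do not depend on $n$. The matrix $P$ only bounds how many of them must be solved.

## III. Analytical results

From now on $0<\beta<1$ and $b=1+\beta$. To prove optimality of our constants we need a supply of certified parameters.

**Lemma 2:** Fix $\alpha,\mu$ with $\alpha/\mu<2b$ for the Heavy-ball method, or $\alpha/\mu<2b/(1+2\beta)$ for Nesterov's method. Then the parameters are certified for all $\lambda<1/\mu$ close enough to $1/\mu$.

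*Proof:* The characteristic polynomial of $A_0=A+BC/\mu$ is positive at $\pm1$ and has constant term below $1$. Hence $A_0$ is Schur stable, and $A_0^TPA_0\prec\rho^2P$ for some $P\succ0$ and $\rho<1$. With $w=u-C\phi/\mu$, the quadratic form in (3) is
$$(A_0\phi+Bw)^TP(A_0\phi+Bw)-\rho^2\phi^TP\phi-\mu w^2+(\sigma^2/\mu)(C\phi)^2.$$
After multiplying $P$ by a small positive number, this form is negative definite at $\sigma=0$. It remains so for small $\sigma$. ∎

### A. Initialization radius of Nesterov's method

Put
$$\gamma=\frac{2\beta}{1+\beta}\in(0,1),\qquad G=\frac{1+2\beta+2\beta^2}{1+2\beta},\qquad\theta=\gamma+(1-\gamma)\rho.$$
The main step is to replace an arbitrary LMI solution by one from a one-parameter family.

**Lemma 3:** If Nesterov's method is certified with rate $\rho$, there is $\omega\in(-1,1)$ such that
$$U_k=\|y_k\|^2+2\omega\beta\langle y_k,z_{k-1}\rangle+\beta^2\|z_{k-1}\|^2$$
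satisfies $U_{k+1}\le\rho^2U_k$ for every state and every input obeying (4). With $e=\sqrt{(1+\omega)/(1-\omega)}$,
$$U_k=\tfrac12b^2(1-\omega)\big(\|z_k-\gamma z_{k-1}\|^2+e^2\|z_k\|^2\big).\tag{7}$$

*Proof:* In the coordinates $(y_k,\beta z_{k-1})$, a step with $u_k=Hy_k$ has the matrix
$$S(H)=\begin{bmatrix}b(I-\alpha H)-\frac\beta bI&-\frac\beta bI\\ \frac\beta bI&\frac\beta bI\end{bmatrix}.$$
With $J=\operatorname{diag}(1,-1)$, and omitting factors $\otimes I$, we have $S(H^T)=JS(H)^TJ$.

By (5) there is a $2\times2$ matrix $Q\succ0$ with $\|Q^{1/2}S(H)Q^{-1/2}\|\le\rho$ for all $H\in\mathcal H$. Transposing gives $S(H)Q^{-1}S(H)^T\preceq\rho^2Q^{-1}$. Since $\mathcal H$ is closed under transposition, we may apply this to $H^T$ and obtain
$$S(H)^T(JQ^{-1}J)S(H)\preceq\rho^2JQ^{-1}J.$$
The same inequality holds for $Q$, and hence for the positive definite matrix
$$Q+\det(Q)\,JQ^{-1}J=\begin{bmatrix}\operatorname{tr}Q&2Q_{12}\\2Q_{12}&\operatorname{tr}Q\end{bmatrix}.$$
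Take $\omega=2Q_{12}/\operatorname{tr}Q$. Formula (7) follows from $y_k+\beta z_{k-1}=bz_k$ and $y_k-\beta z_{k-1}=b(z_k-\gamma z_{k-1})$. ∎

**Lemma 4:** Under the same hypothesis, every admissible sequence satisfies $\|z_k\|\le\theta^k\|z_0\|$ and $\|y_k\|\le G\|z_0\|$.

*Proof:* Let $\|z_0\|=1$. By Lemma 3,
$$\|z_k-\gamma z_{k-1}\|^2+e^2\|z_k\|^2\le\rho^{2k}\big((1-\gamma)^2+e^2\big).$$
So either $\|z_k\|\le\rho^k\le\theta^k$, or $\|z_k-\gamma z_{k-1}\|\le(1-\gamma)\rho^k$. In the second case, induction gives $\|z_k\|\le\gamma\theta^{k-1}+(1-\gamma)\rho^k\le\theta^k$. The bound on $y_k$ is proved in Appendix A. ∎

We state the result for the more general iteration
$$y_k=z_k+\tau_k(z_k-z_{k-1}),\qquad z_{k+1}=y_k-\alpha\nabla\ell(y_k),\qquad\tau_k\in[0,\beta],\tag{8}$$
where the $\tau_k$ are arbitrary and may depend on the iterates. Let $\rho_G=|1-\alpha/\mu|+\alpha\sigma/\mu$ be the worst-case contraction factor of one gradient step.

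**Theorem 2:** Suppose Nesterov's method with constant parameters $(\alpha,\beta)$ is certified with rate $\rho$, and let $\ell$ satisfy RC$(\mu,\lambda,c)$.

(a) Let $r_N=\max\big\{\rho_G,\frac{1+2\beta}{1+2\beta+2\beta^2}\big\}$. If $z_0\in\mathcal N_x(r_Nc)$, then every run of (8) has $y_k\in\mathcal N_x(c)$ and
$$\|z_k-x\|\le\Big(1-\frac{1-\beta}{1+\beta}(1-\rho)\Big)^k\|z_0-x\|\quad\text{for all }k.$$

(b) If $\tau_1=0$, the same conclusions hold for every $z_0\in\mathcal N_x(c)$.

(c) For $n\ge2$ and constant momentum $\beta$, the infimum of $r_*$ over all certified $(\alpha,\mu,\lambda)$ equals $\frac{1+2\beta}{1+2\beta+2\beta^2}$. Its infimum over $\beta$ is $3/5$.

*Proof:* Lemma 4 gives $\Gamma\le G$. At any time $k$, one of the inputs $u_k=(1\pm\sigma)y_k/\mu$ continues an admissible sequence with $\|z_{k+1}\|=\rho_G\|y_k\|$. So Lemma 4 also gives $\rho_G\Gamma\le1$, and therefore $r_N\Gamma\le1$.

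(a) Suppose $y_0,\dots,y_{k-1}$ lie in the unit ball. Write $u_j=H_jy_j$ with $H_j\in\mathcal H$ for $j<k$, and freeze these matrices. Then $z_k$ and $y_k$ are affine in each of $\tau_1,\dots,\tau_k$ separately. By convexity of the norm, it suffices to bound them when every $\tau_j\in\{0,\beta\}$.

At each index with $\tau_j=0$, a new admissible sequence starts from $z_j$. Applying Lemma 4 between such indices gives $\|z_k\|\le\theta^k\|z_0\|$. If $j\le k$ is the last such index, or $j=0$ when there is none, then $\|y_k\|\le\Gamma\|z_j\|\le\Gamma\|z_0\|\le1$. This closes the induction.

(b) Keep $\tau_1=0$ fixed in the same argument. For $k\ge1$ we then have $j\ge1$, so
$$\|y_k\|\le\Gamma\|z_1\|\le\Gamma\rho_G\|z_0\|\le\|z_0\|.$$

(c) The input $u_0=y_0/\mu$ gives $y_1=(1-b\alpha/\mu)z_0$. By Lemma 2, $\alpha/\mu$ can approach $2b/(1+2\beta)$, and then $b\alpha/\mu-1\to G$. Thus $\sup\Gamma=G$, and Theorem 1(b) applies. ∎

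**Remark 2:** Part (b) covers the usual increasing schedule capped at $\beta$, namely $\tau_k=\min\{\frac{k-1}{k+2},\beta\}$ for $k\ge1$. Once $\tau_k$ stays equal to $\beta$, the faster rate $\rho$ of (5) applies as well.

### B. Initialization radius of the Heavy-ball method

Here $y_k=z_k$. Put $t_0=b-\alpha/\mu$ and $t_*=4\beta/b$, so that $2\beta<t_*<b$. Let $t$ be the point of $[-t_*,t_*]$ nearest to $t_0$, and define
$$s=(1-\beta)\sqrt{1-\frac{t^2}{4\beta}},\qquad\xi=\frac t{t_*},\qquad V_k=\|z_k\|^2-t\langle z_k,z_{k-1}\rangle+\beta\|z_{k-1}\|^2,$$
$$K=\min_{0\le p\le1}(1-|t|p+\beta p^2)=\begin{cases}1-t^2/(4\beta),&|t|\le2\beta,\\ b-|t|,&|t|\ge2\beta.\end{cases}$$
Note that $K>0$. Let $\mathcal E=\{\zeta+\beta\bar\zeta:|\zeta|\le1\}\subset\mathbb C$ be the filled ellipse with semiaxes $1\pm\beta$.

**Lemma 5:** Suppose the Heavy-ball method is certified. Then $\alpha L<2b$, and
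$$\{T:|T-t_0|\le\alpha\sigma/\mu\}\subset\{T:|T-t|\le s\}\subset\mathcal E.\tag{9}$$
Every step obeying (4) satisfies
$$V_{k+1}\le V_k-\frac\beta{1-\beta}\|z_{k+1}-2\xi z_k+z_{k-1}\|^2.\tag{10}$$
If all steps from time $j$ on obey (4), then
$$\|z_{j-1}\|\le R\ \text{ and }\ V_j\le KR^2\quad\Longrightarrow\quad\|z_k\|\le R\ \text{ for all }k\ge j.\tag{11}$$

*Proof:* For $|\zeta|=1$, expansion gives
$$|\zeta+\beta\bar\zeta-t|^2=4\beta(\operatorname{Re}\zeta-\xi)^2+s^2.$$
So $s$ is the distance from $t$ to $\partial\mathcal E$, which proves the second inclusion.

For $T$ in the first disk, the recursion $z_{k+1}=Tz_k-\beta z_{k-1}$ in $\mathbb C$ obeys (4). By (5), both roots of $\zeta^2-T\zeta+\beta$ lie in the open unit disk. Hence the first disk misses $\partial\mathcal E$. Taking $T$ real also gives $|t_0|+\alpha\sigma/\mu<b$, and so $\alpha L<2b$. If $t=t_0$, the first inclusion follows at once. Otherwise $|t|=t_*$, and it follows from $|t_0-t|+\alpha\sigma/\mu<b-t_*=s$.

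By (9), $\|z_{k+1}-tz_k+\beta z_{k-1}\|\le s\|z_k\|$. Comparing coefficients verifies the identity
$$\|z_{k+1}-tz_k+\beta z_{k-1}\|^2-s^2\|z_k\|^2=\beta\|z_{k+1}-2\xi z_k+z_{k-1}\|^2+(1-\beta)(V_{k+1}-V_k),$$
which yields (10). Finally, at the first $k\ge j$ with $\|z_k\|>R$ we would have $\|z_{k-1}\|<\|z_k\|$. Then $V_k\ge K\|z_k\|^2>V_j$, contradicting (10). ∎

The sharp uniform constant needs a further argument with a nonquadratic function, which is given in Appendix B.

**Lemma 6:** If the Heavy-ball method is certified, then $\Gamma\le(1+\beta)/(1-\beta)$.

**Theorem 3:** Suppose the Heavy-ball method is certified by $(P,\rho)$.

(a) For $n\ge2$,
$$\max\left\{\frac{1-\beta}{1+\beta},\sqrt{1-\frac\alpha{2\mu(1+\beta)}}\right\}\le r_*\le\frac{1-\beta}{1+\beta}+2\sqrt{1-\frac{\alpha L}{2(1+\beta)}}.\tag{12}$$
The two sides differ by a factor of at most $3$. For fixed $\beta$, the infimum of $r_*$ over all certified $(\alpha,\mu,\lambda)$ equals $\frac{1-\beta}{1+\beta}$.

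(b) If $\alpha\le\mu(1-\beta)$, then $\Gamma=1$, so Theorem 1(a) holds on all of $\mathcal N_x(c)$.

(c) Let $\ell$ satisfy RC$(\mu,\lambda,c)$, and replace the first step by $z_1=z_0-\frac\alpha{1+\beta}\nabla\ell(z_0)$. Then for every $z_0\in\mathcal N_x(c)$ and $k\ge1$,
$$\|z_k-x\|\le\min\big\{1,\sqrt{2\,\mathrm{cond}(P)}\,\rho^{k-1}\big\}\|z_0-x\|.$$

*Proof:* By homogeneity, take $\|z_0\|=1$, so that $V_0=b-t$.

(b) Here $t\ge2\beta$, so $V_0=K$. Apply (11) with $j=0$ and $R=1$.

(a) We claim that $K\ge(b^2-t^2)/(2b)$. For $|t|\ge2\beta$ this follows from $b+|t|\le2b$. For $|t|\le2\beta$ the difference of the two sides is $(1-\beta)(2\beta b-t^2)/(4\beta b)\ge0$.

Hence (11) applies with $j=0$ and $R^2=2b/(b+t)$. If $t_0\le t_*$, then $t\ge t_0$, and so $\Gamma^{-2}\ge1-\alpha/(2\mu b)$. If $t_0>t_*$, then $\Gamma=1$ by (b). Together with Lemma 6 and Theorem 1, this proves the lower bound.

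For the upper bound, put $a=(1-\beta)/b$ and $h=\sqrt{1-\alpha L/(2b)}\in(0,1)$. Take the scalar admissible sequence with $z_0=1$ and $u_k=Lz_k$. For $0<q<1$ its recursion gives
$$\frac\Gamma{1-q}\ge\sum_{k\ge0}z_k(-q)^k=\frac{1+\beta q}{(1-q)(1-\beta q)+2bh^2q}.$$
At $q=(1-h)/(1+h)$ this becomes
$$\frac1\Gamma\le\frac{a+2h-h^3}{1+ah}\le a+2h.$$
Since $L\ge1/\mu$, the two sides of (12) differ by a factor of at most $3$. By Lemma 2, $h$ can be arbitrarily small, which gives the infimum.

(c) By (9), $\|bz_1-tz_0\|\le s$. Therefore
$$V_1=\|z_1-\tfrac t2z_0\|^2+\beta-\tfrac{t^2}4,\qquad\|z_1-\tfrac t2z_0\|\le\frac{(1-\beta)|t|/2+s}b=\frac{|t|+s}b-\frac{|t|}2.$$
If $|t|\ge2\beta$, then $|t|+s\le b$ gives $V_1\le b-|t|=K$.

If $|t|\le2\beta$, then $K\ge1-\beta$ and $s=(1-\beta)\sqrt K$, so
$$\|z_1-\tfrac t2z_0\|\le\sqrt{(1-\beta)K}\;\frac{\beta+\sqrt{1-\beta}}{b}\le\sqrt{(1-\beta)K}.$$
Since $\beta-t^2/4=\beta K$, we again get $V_1\le K$.

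Now (11) with $j=1$ and $R=1$ rules out overshoot. As in Theorem 1(a), induction keeps the actual iterates in the RC ball, and (5) applies from time $1$. ∎

**Remark 3:** The gain over [1], [2] is unbounded for both methods. By (5), $\|(A+BC/\mu)^k\|\le\sqrt{\mathrm{cond}(P)}$ for all $k$, while $A^k(0,-1)^T\to\frac\beta{1-\beta}(1,1)^T$. Along certified parameters with $\alpha/\mu\to0$, every choice of $P$ thus has $\liminf\mathrm{cond}(P)\ge2\beta^2/(1-\beta)^2$. In this limit the earlier radii are $O(1-\beta)$, whereas our lower bounds on $r_*$ tend to $1$.

## IV. Conclusions

For momentum methods that start from rest and satisfy the LMI of [1], we have determined the initialization radius under the Regularity Condition in every dimension $n\ge2$. We have also found its optimal uniform lower bounds for Nesterov's method and the Heavy-ball method. With one initial coefficient changed, both methods converge from the whole RC ball. In phase retrieval, any initialization known to land in that ball therefore serves these methods too, with no additional measurements.

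## Appendix

### A. Proof of the bound on $y_k$ in Lemma 4

Let $\|z_0\|=1$. We know that $\|z_{k-1}\|\le1$ and that $U_k$ is nonincreasing. We use two lower bounds on $U_k$:
$$U_k\ge(1-\omega^2)\|y_k\|^2,\tag{13}$$
$$\|y_k\|>R\ge1\ \text{ and }\ |\omega|R\ge\beta\quad\Longrightarrow\quad U_k>R^2-2|\omega|\beta R+\beta^2.\tag{14}$$
The first follows by completing the square. For the second, $U_k\ge\|y_k\|^2-2|\omega|\beta\|y_k\|p+\beta^2p^2$ with $p=\|z_{k-1}\|$. This expression decreases in $p\in[0,1]$, and at $p=1$ it increases strictly in $\|y_k\|\ge1$.

*Case $\omega\le0$.* Here $U_0=1-2|\omega|\beta+\beta^2$. If $|\omega|\ge\beta$, then (14) gives $\|y_k\|\le1$. Otherwise $0<\beta-|\omega|\le\beta(1-|\omega|)$, and (13) gives
$$\|y_k\|^2\le1+\frac{(\beta-|\omega|)^2}{1-\omega^2}\le1+\beta^2\le G^2.$$

*Case $\omega>0$, that is, $e>1$.* Since $\|y_0\|=1$, we may assume $k\ge1$ and use $U_k\le U_1$. Put
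$$T_\pm=1-\frac\alpha\mu\pm\frac{\alpha\sigma}\mu,\qquad\kappa=\frac\gamma{1+e^2},\qquad\Phi(\varepsilon)=\frac2b\cdot\frac{\gamma+\varepsilon}{1+\gamma\varepsilon+\varepsilon^2}.$$

We first show that $[T_-,T_+]\subset[\Phi(-e),\Phi(e)]$. For $\varepsilon=\pm e$, consider the scalar state defined by $z_j=1$ and $1-\gamma z_{j-1}=\varepsilon(\gamma+\varepsilon)$. It has $y_j=\frac b2(1+\gamma\varepsilon+\varepsilon^2)>0$. For $T\in[T_-,T_+]$, the step to $Z=Ty_j$ obeys (4), so Lemma 3 gives
$$(Z-\gamma)^2+e^2Z^2\le e^2(\gamma+\varepsilon)^2+e^2.$$
Equality holds at $Z=\gamma+\varepsilon$, and the left side is a convex quadratic minimized at $\kappa\in(\gamma-e,\gamma+e)$. Thus $Z\le\gamma+e$ when $\varepsilon=e$, and $Z\ge\gamma-e$ when $\varepsilon=-e$. Dividing by $y_j$ proves the inclusion.

Since $b\kappa=\beta(1-\omega)$, we have
$$U_1=b^2\|z_1-\kappa z_0\|^2+\beta^2(1-\omega^2),\qquad\|z_1-\kappa z_0\|\le\max_\pm|T_\pm-\kappa|\le\max_\pm|\Phi(\pm e)-\kappa|.$$
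Using $\sqrt{1-\omega^2}=2e/(1+e^2)$, one computes for $\varepsilon=\pm e$ that
$$\frac{b(\Phi(\varepsilon)-\kappa)}{\sqrt{1-\omega^2}}=\frac1e\Big(\varepsilon-\beta+\frac\gamma{1+\gamma\varepsilon+\varepsilon^2}\Big).$$
For $e\ge1$ we have $1\pm\gamma e+e^2\ge2-\gamma=\gamma/\beta$. So the right side lies in $[0,1]$ for $\varepsilon=e$, and it equals $-(1+f(e))$ for $\varepsilon=-e$, where
$$f(e)=\frac1e\Big(\beta-\frac\gamma{N}\Big)\ge0,\qquad N=1-\gamma e+e^2.$$
With $\Psi(e)=\beta^2+(1+f(e))^2$, it follows that
$$U_1\le(1-\omega^2)\Psi(e).\tag{15}$$

Next, the inequality $\Phi(-e)\ge-1/(1+2\beta)$ is equivalent to $(e-1-\gamma)^2\ge0$. Since $G=\beta+b/(1+2\beta)$, it gives $0\le b(\kappa-\Phi(-e))\le G-\omega\beta$. Hence, for every $e\ge1$ and the corresponding $\omega$,
$$(1-\omega^2)\Psi(e)\le G^2-2\omega\beta G+\beta^2.\tag{16}$$
If $\omega\ge\beta/G$, then (14)–(16) give $\|y_k\|\le G$.

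It remains to treat $0<\omega<\beta/G$. This means $1<e<e_*$, where
$$e_*^2=\frac{G+\beta}{G-\beta}=1+\gamma(1+2\beta)\le(1+\gamma)^2.$$
On $[1,1+\gamma]$ we have $N\le1+e$, and therefore
$$\frac{Ne^2}\beta f'(e)=(2-\gamma)\Big(1+\frac{e^2-1}N\Big)-(e-1)(e+1-\gamma)\ge e-2(e-1)\ge0.$$
So $\Psi(e)\le\Psi(e_*)$. At $e_*$ we have $\omega=\beta/G$, and (16) reads $\Psi(e_*)\le G^2$. Now (13) and (15) give $\|y_k\|\le G$. ∎

### B. Proof of Lemma 6

Let $\|z_0\|=1$ and $R=b/(1-\beta)$. If $t\ge2\beta$, then $V_0=K$. If $|t|\le2\beta$, then $V_0\le1+3\beta\le(1-\beta)R^2\le KR^2$. In both cases (11) finishes the proof.

Let $t<-2\beta$. By Lemma 1 we may work in $\mathbb C$ with $z_0=1$. Replace $z_k,t,\xi$ by $(-1)^kz_k,-t,-\xi$. This leaves $V_k$, $K$, (10) and (11) unchanged. We now have $2\beta<t\le t_*$, $K=b-t$, $z_{-1}=-1$, and
$$z_{k+1}+\beta z_{k-1}=T_kz_k,\qquad|T_k-t|\le s,\qquad T_k\in\mathcal E.$$
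Because $t>0$ and $s\le1-\beta$,
$$|T_k|>1-\beta\quad\Longrightarrow\quad\operatorname{Re}T_k>0.\tag{17}$$
Put $r_k=|z_k|$ and
$$F_k=(r_k+\beta r_{k-1})^2-4\beta\langle z_k,z_{k-1}\rangle\ \ge\ (r_k-\beta r_{k-1})^2.$$
Expanding gives
$$F_k+\beta(r_k-r_{k-1})^2=b(r_k^2+\beta r_{k-1}^2)-4\beta\langle z_k,z_{k-1}\rangle.\tag{18}$$
We use $F_k$ while $r_k$ increases, and (11) afterwards.

*Step 1: the first iterate.* We have $z_1=T_0+\beta$. Suppose first that $r_1\le1$. Then $r_1^2-t\operatorname{Re}z_1\le1$. This is clear if $\operatorname{Re}z_1\ge0$, and otherwise the left side is at most $|z_1-t-\beta|^2\le s^2$. Hence $V_1\le b=(b-t_*)R^2\le KR^2$, and (11) finishes the proof.

So assume $r_1>1$. Then $|T_0|>1-\beta$ and $\operatorname{Re}T_0>0$. With $v=\operatorname{Im}T_0$,
$$|T_0+\beta|-\operatorname{Re}(T_0+\beta)\le|T_0|-\operatorname{Re}T_0\le\frac{v^2}{1-\beta}.$$
Also $T_0\in\mathcal E$ gives $|T_0|^2\le b^2-4\beta v^2/(1-\beta)^2$. Thus
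$$F_1=|T_0|^2+2\beta\big(|T_0+\beta|-\operatorname{Re}(T_0+\beta)\big)\le b^2.$$

*Step 2: if $r_{k-1}<r_k<r_{k+1}$, then $F_{k+1}\le F_k$.* Put
$$X=z_{k+1}/z_k,\quad Y=z_{k-1}/z_k,\quad d=1-|Y|>0,\quad d'=|X|-1>0.$$
Then $T_k=X+\beta Y$ has modulus above $1-\beta$. By (17), $T_k=\zeta+\beta\bar\zeta$ with $|\zeta|\le1$ and $\operatorname{Re}\zeta=1-\varepsilon$, where $0\le\varepsilon<1$. Write $Y=\bar\zeta-W$, so that $X=\zeta+\beta W$, and let $p=\operatorname{Re}W$. Then
$$\begin{aligned}\Sigma:=|X|^2-\beta|Y|^2-(1-\beta)&=(1-\beta)(|\zeta|^2-1)+4\beta(1-\varepsilon)p-\beta(1-\beta)|W|^2\\&\le4\beta(1-\varepsilon)p-\beta(1-\beta)p^2.\end{aligned}$$
Since $\Sigma\ge\beta(1-|Y|^2)$, we obtain $p>0$ and
$$d(2-d)\le4(1-\varepsilon)p.\tag{19}$$
By (18) and $\operatorname{Re}(X-Y)=bp$,
$$\frac{F_{k+1}-F_k}{r_k^2}=b\Sigma-4\beta bp+\beta(d^2-d'^2)\le\beta\big[d^2-d'^2-(1-\beta^2)p^2-4b\varepsilon p\big].$$

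We show that the bracket is nonpositive, using $d\le1-\operatorname{Re}Y=p+\varepsilon$ and $d'\ge\operatorname{Re}X-1=\beta p-\varepsilon$. If $\varepsilon\le\beta p$, then
$$d^2-d'^2\le(p+\varepsilon)^2-(\beta p-\varepsilon)^2=(1-\beta^2)p^2+2b\varepsilon p.$$
If $\varepsilon>\beta p$, then $(1-\beta^2)p^2+4b\varepsilon p\ge p^2+4\varepsilon p$, so it suffices to show $d^2\le p^2+4\varepsilon p$. For $\varepsilon\le p$ this follows from $d\le p+\varepsilon$. For $\varepsilon>p$ we have $d\le2\varepsilon$, so (19) gives $d\le2p$, and therefore $d^2\le4\varepsilon p$.

*Step 3: the first peak.* As long as $r_0<r_1<\dots<r_k$, Steps 1 and 2 give $(1-\beta)^2r_k^2\le F_k\le b^2$, and so $r_k\le R$. If the sequence increases forever, we are done.

Otherwise let $k\ge1$ be the first index with $r_{k+1}\le r_k$. Define $X,Y$ as before, and put $\nu=1-\operatorname{Re}Y\ge1-|Y|>0$ and $\delta=1-\xi\ge0$. Since $bt=4\beta\xi$, (18) gives
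$$bV_k=F_k+\beta r_k^2\big[(1-|Y|)^2+4\delta(1-\nu)\big].$$
Using (10) and $b/(1-\beta)\ge1$, we get
$$bV_{k+1}\le F_k+4\beta\delta r_k^2+\beta r_k^2\big[\nu^2-4\delta\nu-|X+Y-2\xi|^2\big].$$
The last bracket is clearly nonpositive if $\nu\le4\delta$. If $\nu>4\delta$, it is nonpositive because $|X|\le1$ gives $\operatorname{Re}(2\xi-X-Y)\ge\nu-2\delta>0$. Therefore
$$bV_{k+1}\le\big((1-\beta)^2+4\beta\delta\big)R^2=b(b-t)R^2=bKR^2.$$
Since $r_k\le R$, (11) with $j=k+1$ bounds all later iterates by $R$. ∎
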